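# The Price of the Link in Stochastic Online Generalized Linear Regression: Separating Sub-Gaussian from Bernstein Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cumulative squared prediction error in stochastic online generalized linear regression must depend on $r$, the ratio of the largest to the smallest slope of the link. For normalized problems with dimension $d$ and $T$ rounds, the analysis of Zhao, Zhou, He and Gu (2022) gives a bound $F\sigma^2d\log T+G$ with $F,G=O(r)$. It holds whether $\sigma$ is the sub-Gaussian parameter of the noise or the standard deviation of bounded noise. We show that these two cases can be improved by very different amounts. Under sub-Gaussian noise, $F$ and $G$ can be absolute constants. Under i.i.d. bounded noise of variance at most $\sigma^2$, for any fixed $\alpha>0$, every bound with $2\le F\le r^{1-\alpha}$ must have $G=\Omega(\log r\cdot\log(1+\log r/\log F))$, although $F=2r$ permits $G=4$. We also prove a matching upper bound. In particular, the best factor that can replace $r$ in both terms is $\Theta(\log r\log\log r)$.

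## 1 Introduction

In stochastic online generalized linear regression, a learner sees a feature vector $x_t\in\mathbb R^d$, predicts $\hat y_t$, and observes $y_t=\phi(\langle x_t,\mu^*\rangle)+\epsilon_t$. The features are adversarial, with $\|x_t\|\le A$. The unknown parameter satisfies $\|\mu^*\|\le B$, the noise is centered, and the known link $\phi$ has slopes in $[\kappa,K]$. We measure the learner by its expected square-loss regret against $\mu^*$, which equals the prediction error
$$\mathcal E(T):=\mathbb E\sum_{t=1}^T\big(\hat y_t-\phi(\langle x_t,\mu^*\rangle)\big)^2 .$$

Zhao et al. (2022) analyzed follow-the-regularized-leader (FTRL) in this setting. With $r=K/\kappa$, their bounds translate into
$$\mathcal E(T)=O\big(r\cdot\sigma^2d\log T+r\cdot K^2A^2B^2\big).\tag{1}$$
The dimension and the horizon enter only in proportion to the noise level. The second term, which we call the *burn-in*, involves neither. The bound holds for $\sigma$-sub-Gaussian noise. It also holds under their Bernstein condition, with variance $\sigma^2$ and $|\epsilon_t|\le KAB$.

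Their lower bound treats only $r=1$. Yet $r$ is exponential in $AB$ for the logistic link and infinite for the ReLU. This leaves two questions. *How far can the two factors of $r$ in (1) be reduced?* And once they are reduced, *can the variance still replace the sub-Gaussian parameter?*

### 1.1 Our Contributions

Consider guarantees of the form $\mathcal E(T)\le F\sigma^2d\log T+G\,K^2A^2B^2$, and put
$$\Gamma(r,F):=\log r\cdot\log\Big(1+\frac{\log r}{\log F}\Big).$$

- **A lower bound under Bernstein noise (Theorem 5.1).** For fixed $\alpha>0$, every guarantee with $2\le F\le r^{1-\alpha}$ has $G=\Omega(\Gamma(r,F))$. The hard instance is a leaky ReLU with i.i.d. bounded noise whose law is known. Thus the exponent of $r$ in the first term of (1) cannot be lowered while the burn-in stays free of $r$.
- **A matching upper bound (Theorem 4.3).** The pair $(O(F),O(\Gamma(r,F)))$ is attainable for all $2\le F\le r$, assuming only a variance bound.
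- **A separation (Theorem 4.1 and Proposition 5.4).** Under sub-Gaussian noise, $F$ and $G$ can be absolute constants for every monotone Lipschitz link. Under a variance bound, the ReLU forces $G=\Omega(d/\log d)$ for any $F=\mathrm{poly}(d)$.

| Noise | Source | $F$ | $G$ |
|---|---|---|---|
| either | Zhao et al. (2022) | $O(r)$ | $O(r)$ |
| sub-Gaussian | this paper | $O(1)$ | $\Theta(1)$ |
| Bernstein | this paper | large constant | $\Theta(\log r\log\log r)$ |
| Bernstein | this paper | $r^\gamma$, $0<\gamma<1$ | $\Theta(\log r)$ |
| Bernstein | online Newton step (Appendix A.4) | $2r$ | $\Theta(1)$ |

**Notation.** Norms are Euclidean, and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive absolute constants that may change between lines. A subscript $\alpha$ allows dependence on $\alpha$. We write $I(\cdot\,;\cdot)$ for mutual information.

## 2 Related Work

**Online regression with a link.** Ouhamma et al. (2021) studied the stochastic linear problem, and Zhao et al. (2022) obtained the optimal dependence on $d$ and treated general links. Two classical methods avoid $r$ but lose the form of (1). For $A=B=K=1$, gradient descent on the matching loss (Helmbold et al., 1999; Kakade et al., 2011) gives $O(1+\sigma\sqrt T)$. Exponential weights over a net (see Vovk, 2001) gives $O((1+\sigma^2)d\log T)$ under sub-Gaussian noise.

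Closest in spirit to our lower bound is the noiseless work of Doron-Arad et al. (2026). They show that one ReLU has constant total error, while for ReLU networks a factor $\log d$ is necessary. We show that bounded noise of vanishing variance already destroys the constant bound for one neuron.

**Slopes and variances in bandits.** For self-concordant links, the smallest slope can be removed from the leading term of the regret (Faury et al., 2020; Kim et al., 2026). Self-concordance does not cover links with sharp corners. Jia et al. (2024) show that variance-aware bandit bounds need an additive eluder dimension term. That term is present even without noise, whereas ours is caused by the noise.

**Noise tails.** Han and Wellner (2019) and Fan et al. (2022) quantify how heavy tails slow down particular nonparametric estimators. Our separation concerns a parametric class and applies to every learner.

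**Techniques.** Isolating one of many nearly orthogonal vectors with a ReLU appears in Dong et al. (2021) and Li et al. (2022). Charging Bayesian regret to information and then applying a minimax theorem follows Russo and Van Roy (2016) and Bubeck et al. (2015). The selection rule in Lemma 4.6(d) is a deterministic form of online row sampling (Cohen et al., 2016).

## 3 Preliminaries

### 3.1 Problem Setup

**Normalization.** Dividing features by $A$, the parameter by $B$ and labels by $KAB$, we assume $A=B=K=1$. For $r\in[1,\infty]$, let $\Phi_r$ be the set of links with
$$(z'-z)/r\le\phi(z')-\phi(z)\le z'-z\qquad\text{for all }z\le z'.$$
A link given only on $[-1,1]$ is extended affinely.

**Environment.** The environment fixes $\mu^*$ and chooses each $x_t$, possibly at random, from $\mu^*$ and the past. The learner knows $\phi,d,T,\sigma$ and may randomize. In the next two conditions, expectations are conditional on everything that precedes $y_t$.

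**Condition 3.1 (Sub-Gaussian noise).** $\mathbb E\,e^{s\epsilon_t}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

**Condition 3.2 (Bounded variance).** $\mathbb E\,\epsilon_t=0$ and $\mathbb E\,\epsilon_t^2\le\sigma^2$.

**Condition 3.3 (Bernstein noise).** Condition 3.2 holds, the $\epsilon_t$ are i.i.d., and $|\epsilon_t|\le1$.

Condition 3.3 is a special case of the Bernstein condition of Zhao et al. (2022). We prove the main lower bound under Condition 3.3 and the matching upper bound under Condition 3.2.

**Definition 3.4.** Fix $r$ and a noise condition. A pair $(F,G)$ is *achievable* if, for all $\phi\in\Phi_r$, $d\ge1$, $T\ge2$ and $\sigma>0$, some learner has $\mathcal E(T)\le F\sigma^2d\log T+G$ in every environment.

### 3.2 Comparison with the Matching-Loss Regret

Zhao et al. (2022) state their results for the loss $-y_tz+\int_0^z\phi$. If $\hat z$ and $z^*$ are the predicted and true indices, the expected regret of one round is
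$$\int_{z^*}^{\hat z}\big(\phi(z)-\phi(z^*)\big)\,dz\ \ge\ \tfrac12\big(\phi(\hat z)-\phi(z^*)\big)^2.$$
Integrating their tail bounds and applying this inequality gives (1).

For their loss, a factor $r$ is forced by scaling alone, because $\phi(z)=z/r$ gives linear regression with the loss multiplied by $r$. The prediction error is measured in the units of the labels, so it shows whether a badly conditioned link makes prediction harder.

## 4 Optimal Upper Bounds

### 4.1 Sub-Gaussian Noise

**Theorem 4.1.** Under Condition 3.1, the pair $(C,C)$ is achievable for every $r\in[1,\infty]$.

**Remark 4.2.** Both terms are needed for the identity link. The first is forced by the lower bound of Zhao et al. (2022, Section 5), and the second by the first round.

### 4.2 Bounded Variance

**Theorem 4.3.** Let $r<\infty$. Under Condition 3.2, the pair $(CF,C\,\Gamma(r,F))$ is achievable for every $2\le F\le r$. The pair $(2r,4)$ is also achievable.

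**Remark 4.4.** The pair $(2r,4)$ comes from a standard online Newton step (Hazan et al., 2007; Jun et al., 2017). The other learners come from a minimax theorem, and we do not claim that they are efficient.

### 4.3 Proof Outline of Theorems 4.1 and 4.3

The lemmas below are proved in Appendix A.

#### 4.3.1 Reduction to a Bayesian problem

Let $\mathcal H_t=(x_{\le t},y_{<t})$. A *Bayesian environment* is a joint law of $(\mu,x_{1:T},y_{1:T})$ in which $\mu$ takes finitely many values in the unit ball, the data take countably many values, and the noise condition holds given $(\mu,\mathcal H_t)$. Write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal H_t$. Omitting the index $t$ when it is clear, set
$$Z=\langle x_t,\mu\rangle,\quad f=\phi(Z)-\mathbb E_t\phi(Z),\quad Y=f+\epsilon_t,\quad v=\mathbb E_tf^2,\quad s^2=\mathrm{Var}_t(Z).$$
Observing $y_t$ is equivalent to observing $Y$, and $v$ is the error of the Bayes prediction. Comparing $Z$ with an independent copy gives
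$$v\le s^2,\qquad \mathrm{Cov}_t(Z,Y)\ge v,\qquad\text{and } s^2\le r^2v\text{ if }r<\infty.\tag{2}$$

**Lemma 4.5.** Fix Condition 3.1 or 3.2. If $\mathbb E\sum_tv_t\le U$ in every Bayesian environment with noise parameter $2\sigma$, then some learner has $\mathcal E(T)\le U+1$ in every environment with parameter $\sigma$.

#### 4.3.2 Four measures of progress

Let $\bar\mu$ be a nearest point to $\mu$ in a $T^{-1/2}$-net of the unit ball with at most $(3\sqrt T)^d$ points. Let $N$ be an independent standard normal variable. Under $\mathbb P_t$, define
$$\Delta_t=\mathrm{Var}\big(\mathbb E_t[Z\mid Y]\big),\qquad I_t=I(\bar\mu;Y),\qquad J_t(\rho)=I(Z+\rho N;Y),$$
$$D_t(\lambda)=\sup_{\mathcal A}\Big\{\frac{\mathbb E_t[(Z-\mathbb E_tZ)^2\mathbf 1_{\mathcal A}]}{2(\lambda+s^2)}-\mathbb P_t(\mathcal A)\Big\},$$
where $\mathcal A$ ranges over events determined by $Y$. All four quantities are nonnegative.

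**Lemma 4.6.** For $\lambda,\rho>0$:

- (a) $\mathbb E\sum_t\Delta_t\le1$.
- (b) $\mathbb E\sum_tI_t\le Cd\log T$.
- (c) $\mathbb E\sum_tD_t(\lambda)\le\min\{1/\lambda,\ d\log(1+1/\lambda)\}$.
- (d) $\mathbb E\sum_tJ_t(\rho)\le\rho^{-2}$. If $\lambda\ge1/T$, then also $\mathbb E\sum_{t:\,s_t^2\le\lambda}J_t(\rho)\le C\rho^{-2}\lambda d\log T$.

#### 4.3.3 Bounding the error of one round

Let $M_k=4^k\sigma$ for $k\in\mathbb Z$.

**Lemma 4.7.** Under Condition 3.1, if $v>16/T$, then $v\le C(\Delta_t+\sigma^2I_t)$.

Under a variance bound, noise can imitate a rare large value of $f$. This produces an extra term at each of about $\log r$ scales.

**Lemma 4.8.** Assume Condition 3.2, $2\le F\le r$ and $v>16/T$. Put
$$k_0=10+\lceil\log_{16}F\rceil,\qquad k_1=k_0+\lceil\log_2r\rceil,\qquad\rho_{k,j}^2=\frac{M_k^2}{C_1(j+\log r)},$$
where $C_1$ is a large absolute constant. Let $j_t$ be the least integer $j\ge0$ with $v>2^{-j}\sigma^2/r^3$. Then
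$$v\le C\Big[\Delta_t+F\sigma^2I_t+r^2\sigma^2D_t(r^2\sigma^2)+\sigma^2D_t(1/T)+\sum_{k=k_0}^{k_1-1}\frac{M_k^2}{k}J_t(\rho_{k,j_t})\Big].$$

**Combining the lemmas.** Rounds with $v\le16/T$ contribute at most $16$. Lemmas 4.5, 4.6 and 4.7 therefore give Theorem 4.1.

In Lemma 4.8, the first four terms sum in expectation to $O(1+F\sigma^2d\log T)$. By Lemma 4.6(d), the last term summed over rounds with $j_t=0$ has expectation at most
$$C\log r\sum_{k=k_0}^{k_1-1}\frac1k\le C\,\Gamma(r,F).$$
A round with $j_t=j\ge1$ has $1/T\le s^2\le r^2v\le2^{1-j}\sigma^2/r$. By the second part of Lemma 4.6(d), these rounds contribute at most
$$C\sum_{j\ge1}(k_1-k_0)(j+\log r)\,\frac{2^{-j}\sigma^2}{r}\,d\log T\le C\sigma^2d\log T.$$
Since $\Gamma(r,F)\ge(\log2)^2$, Lemma 4.5 gives the first part of Theorem 4.3. The second part is proved in Appendix A.4.

## 5 Lower Bound

**Theorem 5.1.** For each $\alpha\in(0,1)$ there are $c_\alpha,r_\alpha>0$ with the following property. Let $r_\alpha\le r<\infty$, $2\le F\le r^{1-\alpha}$ and $\phi(z)=\max\{z,z/r\}$. There are $d,T,\sigma$ with $F\sigma^2d\log T=1$, and a noise law satisfying Condition 3.3, such that every learner has an environment in which
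$$\sum_{t=1}^T\big(\hat y_t-\phi(\langle x_t,\mu^*\rangle)\big)^2\ge c_\alpha\,\Gamma(r,F)$$
with probability at least $9/10$. The same holds for a smooth link in $\Phi_r$.

Combining this with Theorem 4.3 gives the trade-off.

**Corollary 5.2.** Assume Condition 3.2 or 3.3, fix $\alpha\in(0,1)$, and let $r$ be large. For $C\le F\le r^{1-\alpha}$, the infimum of all $G$ with $(F,G)$ achievable is $\Theta_\alpha(\Gamma(r,F))$. The infimum of all $G$ with $(G,G)$ achievable is $\Theta(\log r\log\log r)$.

The proof has two ingredients. False alarms make the learner pay repeatedly for the same hidden vector. Merging hidden vectors then lets the environment reuse the norm of $\mu^*$ at $\Theta_\alpha(\log r)$ scales.

### 5.1 Searching with False Alarms

Write $g\sim\mathrm{Geo}(q)$ if $\mathbb P(g=i)=(1-q)q^i$ for $i\ge0$. For $q\le1/2$ we have $\mathbb Eg^2\le6q$.

Let $u^*$ be uniform on a finite ordered set $\mathcal C$ of candidates. A *pass* has one round for each $u\in\mathcal C$, in order. In that round the learner predicts and then sees the *signal* $\omega=\mathbf 1\{u=u^*\}+g$, with a fresh $g\sim\mathrm{Geo}(q)$. A candidate *survives* as long as all its signals are positive. Given a height $h>0$, a pass is *costly* if the learner predicts less than $h/2$ at $u^*$, or at least $h/2$ at another candidate.

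**Lemma 5.3.**

- (a) After any number of passes, the likelihood of the signals, as a function of $u^*$, is constant on the survivors and zero elsewhere.
- (b) Given the past, a pass that starts with $n$ survivors is costly with probability at least $1-1/n$.
- (c) Given $u^*$, the other candidates survive $P$ passes independently, each with probability $q^P$.

*Proof.* Given $u^*=u$, the signals $(\omega_{u'})_{u'\in\mathcal C}$ of one pass have probability
$$q^{-1}\mathbf 1\{\omega_u\ge1\}\prod_{u'\in\mathcal C}(1-q)q^{\omega_{u'}}.$$
This proves (a), so the posterior of $u^*$ is uniform on the survivors.

For (b), condition also on the learner's randomness and on the geometric variables of the new pass. Run the learner on the signals $\omega=g$, and let $\hat u$ be the first candidate, if any, at which it predicts at least $h/2$. The actual run agrees with this one up to and including the prediction at $u^*$. Hence the pass is costly unless $u^*=\hat u$, which has probability at most $1/n$.

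Part (c) holds because $\mathbb P(g\ge1)=q$. ∎

One search already separates the two kinds of noise, using features fixed in advance.

**Proposition 5.4.** Let $\phi$ be the ReLU, let $d$ be large, and let $2\le F\le e^{d/100}$. There are $T,\sigma$ with $F\sigma^2d\log T\le1$, a fixed feature sequence, and i.i.d. noise satisfying Condition 3.2, such that every learner has $\mathcal E(T)\ge cd/\log(Fd)$ for some $\mu^*$.

*Proof.* By Lemma B.1, there is a set $\mathcal C$ of $n=\lfloor e^{(d-1)/16}\rfloor$ unit vectors in $\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Put $\mu^*=(1,u^*)/\sqrt2$, and use the feature $(-3/4,u)/\sqrt2$ for candidate $u$. Its mean label is $\frac18\mathbf 1\{u=u^*\}$.

Take $\sigma^2=q=1/(Fd^2)$ and noise $(g-\mathbb Eg)/8$, so that labels are equivalent to signals. Make $P=\lfloor\log n/(2\log(1/q))\rfloor\ge1$ passes. Then $T=nP\le e^d$.

Since $q^P\ge n^{-1/2}$, at least $\sqrt n/2$ candidates survive with probability $1-o(1)$. By Lemma 5.3(b) with $h=1/8$ and a union bound, all passes are costly with probability $1-o(1)$. Each costly pass contributes at least $1/256$ to the error. ∎

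### 5.2 Proof of Theorem 5.1

All limits are as $r\to\infty$ with $\alpha$ fixed, uniformly in $F$.

**Step 1: Parameters.** Let $b=\lceil8/\alpha\rceil$ and $n=\lceil r^{1/b}\rceil$. Let $L$ be the largest integer with $(b(6b)^b)^L\le r^{\alpha/4}$. Then $L=\Theta_\alpha(\log r)$ and $b^L\le r^{\alpha/(4b)}\le n^{1/4}$. Define
$$n_k=(6b)^{L-k}n\ \ (0\le k\le L),\qquad m=\lceil16\log n_0\rceil,\qquad d=1+mb^L,$$
$$T=\lceil r^{1+\alpha/2}\rceil,\qquad\sigma^2=\frac1{Fd\log T}.$$
For $1\le k\le L$, define
$$a_k=b^{(k-L)/2},\qquad h_k=\frac{\beta a_k}{8b},\qquad q_k=\frac{\sigma^2}{8La_k^2},\qquad P_k=\Big\lfloor\frac{(b-2)\log n}{\log(1/q_k)}\Big\rfloor.$$
The constant $\beta=\beta_\alpha\in(0,1]$ is chosen in Step 2. For large $r$,
$$b^k\le1/q_k\le Fb^k(\log r)^4\le r^{1-\alpha/4}\le n^{b-2}.\tag{3}$$
Consequently $1\le P_k=O_\alpha(\log r)$, and
$$q_k^{P_k}\ge n^{-(b-2)},\qquad P_k\ge\frac{\log r}{4\log(1/q_k)}.\tag{4}$$

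**Step 2: The noise.** Take independent variables $g_{t,k}\sim\mathrm{Geo}(q_k)$ and $\xi_t$, where $\xi_t$ has density $p(\xi)=(2/\sigma)\cos^2(\pi\xi/\sigma)$ on $[-\sigma/2,\sigma/2]$. With $\bar g_k=\lceil3\log r/\log(1/q_k)\rceil$, set
$$\epsilon_t=\sum_{k=1}^Lh_k\min\{g_{t,k},\bar g_k\}+\xi_t-e_0,$$
where the constant $e_0$ centers $\epsilon_t$. The $\epsilon_t$ are i.i.d., with variance at most $\sum_k6a_k^2q_k+\sigma^2/4=\sigma^2$.

By (3), $\bar g_k\le1+3(\log r)/k$. Using $L/k\le L-k+1$ and $b\ge9$,
$$\sum_kh_k\bar g_k\le\beta\Big(1+\frac{3\log r}L\Big)\sum_{i\ge0}(i+1)3^{-i}=O_\alpha(\beta).$$
Choose $\beta$ so that this is at most $1/2$. Then $|\epsilon_t|\le1$.

**Step 3: The parameter.** Take a complete $b$-ary tree with leaves at level $0$ and root at level $L$. Give each leaf its own $m$ coordinates. By Lemma B.1, fix a set $\mathcal S\subset\mathbb R^m$ of $n_0$ unit vectors with pairwise inner products at most $1/2$.

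For each leaf $\nu$, draw $u_\nu$ uniformly and independently from $\mathcal S$. For a node $\nu$ with children $\nu_1,\dots,\nu_b$, put $u_\nu=b^{-1/2}(u_{\nu_1},\dots,u_{\nu_b})$. Finally, set
$$\mu^*=(1,u_{\rm root})/\sqrt2.$$
This is a unit vector. On the coordinates below a level-$k$ node $\nu$, it equals $a_ku_\nu/\sqrt2$.

**Step 4: The features.** The environment processes internal nodes in a fixed order, from lower levels to higher ones. Each finished level-$k$ node has a *list* $\mathcal S_\nu\ni u_\nu$. The list consists of between $n_k$ and $2n_k$ unit vectors with pairwise inner products at most $1/2$. Leaves are finished from the start, with list $\mathcal S$.

The candidates at a level-$k$ node $\nu$ are
$$\mathcal C_\nu=\big\{b^{-1/2}(w_1,\dots,w_b):w_i\in\mathcal S_{\nu_i}\big\},$$
in lexicographic order. The environment makes $P_k$ passes over them. For candidate $u$ it presents
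$$x=\frac\beta{\sqrt2}\Big(-\big(1-\tfrac1{4b}\big)a_k,\ u\Big),$$
where $u$ occupies the coordinates below $\nu$ and the remaining coordinates are zero. Then $\|x\|\le1$. A candidate $u\ne u_\nu$ differs from $u_\nu$ in some position, so $\langle u,u_\nu\rangle\le1-1/(2b)$. Therefore
$$\langle x,\mu^*\rangle=h_k\ \text{ if }u=u_\nu,\qquad\langle x,\mu^*\rangle\le-h_k\ \text{ otherwise.}\tag{5}$$
Survival is decided by the signals $\omega_t=\mathbf 1\{u=u_\nu\}+g_{t,k}$.

After the passes, the environment partitions the survivors into classes of size between $n_k$ and $2n_k$, such that any two members of a class differ in all $b$ positions. The partition is chosen by a fixed rule that depends only on the survivor set. The class containing $u_\nu$ becomes $\mathcal S_\nu$, and its pairwise inner products are at most $1/2$. If no such partition exists, the environment *aborts*. After aborting or finishing the root, it presents zero features.

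The passes fit in the horizon, because they use at most
$$b^L(2n_0)^b\max_kP_k=O_\alpha(r^{1+\alpha/4}\log r)\le T$$
rounds. Each $x_t$ depends only on $\mu^*$ and on earlier geometric variables. Hence $\epsilon_t$ is independent of everything preceding $y_t$, and Condition 3.3 holds.

**Step 5: Aborting is unlikely.** Condition on $u_\nu$ and $\mathcal C_\nu$ at a level-$k$ node. Let $\Lambda=q_k^{P_k}|\mathcal C_\nu|/n_{k-1}$. Since $|\mathcal C_\nu|\ge n_{k-1}^b$, (4) gives $\Lambda\ge n$.

By Lemma 5.3(c) and Chernoff bounds, the following hold except with probability $(2bn_0+1)e^{-n/8}$:

- there are at least $\Lambda n_{k-1}/2$ survivors;
- for each position and each value in that position, at most $2\Lambda+1$ survivors have that value.

Join two survivors by an edge if they agree in some position. This graph has maximum degree at most $2b\Lambda$. By Lemma B.2, it splits into $\lfloor2b\Lambda\rfloor+1\le3b\Lambda$ independent sets, each of size at least $\lfloor n_{k-1}/(6b)\rfloor=n_k$. Subdividing them gives the required partition. A union bound over the at most $b^L$ internal nodes shows that the probability of aborting is $o(1)$.

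**Step 6: Every pass is costly in an ideal model.** Keep the features, but in a level-$k$ round give the learner the label
$$y_t^\circ=h_k\omega_t+\sum_{i\ne k}h_ig_{t,i}+\xi_t-e_0.$$
Also reveal all signals and lists as they are produced. They determine the features. The remaining terms of $y_t^\circ$ are fresh randomness, which the learner could generate itself.

The prior on $\mu^*$ is uniform. By Lemma 5.3(a), each pass only restricts it to the survivors, and revealing a list only restricts it to one class. By induction, between searches, the vectors $u_\nu$ at the maximal finished nodes are conditionally independent and uniform on their lists. So when a search at $\nu$ begins, $u_\nu$ is conditionally uniform on $\mathcal C_\nu$, and Lemma 5.3(b) applies with height $h_k$.

If the environment never aborts, every pass starts with at least $n$ survivors. Let $\mathcal W$ be the event that it never aborts and every pass is costly. In the ideal model,
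$$\mathbb P(\mathcal W)\ge1-o(1)-b^L\max_kP_k/n=1-o(1).$$

**Step 7: The real labels are indistinguishable from the ideal ones.** The probability that some $g_{t,k}$ exceeds $\bar g_k$ is at most $TLr^{-3}=o(1)$. Condition on $\mu^*$ and on all $g_{t,k}$, and suppose that none exceeds its bound. The features are now fixed.

In each model, the labels of the passes are independent translates of the $\xi_t$. By (5), the two translations differ by at most $1/r$ in each round. For $|\delta|\le1/r$,
$$\int\big(\sqrt{p(\xi)}-\sqrt{p(\xi-\delta)}\big)^2d\xi\le\delta^2\int\big((\sqrt p)'\big)^2\le\frac{\pi^2}{r^2\sigma^2}.$$
Squared Hellinger distance is subadditive over products and bounds squared total variation. So the squared total variation distance between the two label sequences is at most
$$\frac{\pi^2T}{r^2\sigma^2}=\frac{\pi^2TFd\log T}{r^2}\le r^{-\alpha/4+o(1)}.$$
Thus $\mathbb P(\mathcal W)=1-o(1)$ in the real model too. By averaging, some fixed $\mu^*$ has $\mathbb P(\mathcal W)\ge9/10$.

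**Step 8: Adding the errors.** By (5), a costly level-$k$ pass has squared error at least $h_k^2/4$. On $\mathcal W$, the total error is at least
$$\sum_{k=1}^Lb^{L-k}P_k\frac{h_k^2}4=\frac{\beta^2}{256b^2}\sum_{k=1}^LP_k.$$
Put $a=\log F+\log\log r$. By (3) and (4),
$$\sum_kP_k\ge c_\alpha\log r\sum_{k=1}^L\frac1{k+a}\ge c_\alpha\log r\cdot\log\Big(1+\frac L{a+1}\Big).$$
If $F\ge\log r$, then $a+1\le3\log F$, and concavity of the logarithm makes this $\Omega_\alpha(\Gamma(r,F))$. If $F<\log r$, then both this expression and $\Gamma(r,F)$ have order $\log r\log\log r$.

Finally, no pass uses an index in $(-h_1,h_1)$. Convolving $\phi$ with a smooth symmetric probability density supported in that interval gives a smooth link in $\Phi_r$ and changes no label in any pass. ∎

**Remark 5.5.** The proof also applies to the ReLU, for which the translations in Step 7 coincide. With $F=2$ and $\alpha=1/2$, it gives error $\Omega(\log T\log\log T)$ while $\sigma^2d\log T\le1$. For Gaussian noise of the same variance, Theorem 4.1 gives error $O(1)$.

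## 6 Conclusion and Future Work

The condition number in the bound of Zhao et al. (2022) can be removed under sub-Gaussian noise. Under Bernstein noise, any polynomial saving in the noise term costs a burn-in of order $\Gamma(r,F)$.

Three questions remain open. The trade-off is not determined for $F=r^{1-o(1)}$. Theorem 5.1 uses adaptive features, and we do not know whether fixed features give the same rate. It is also unclear how much of the trade-off is attainable in polynomial time.

## Appendix A: Proofs from Section 4

### A.1 Proof of Lemma 4.5

Fix a finite $\eta$-net $\mathcal X$ of the unit ball. Consider deterministic strategies that map histories with features in $\mathcal X$ and labels in $\sigma\mathbb Z$ to predictions in $[\phi(-1),\phi(1)]$. They form a convex set that is compact and metrizable in the product topology.

Bayesian environments on these alphabets with noise parameter $2\sigma$ are closed under mixing. The expected error is affine in the environment. It is convex in the strategy, and continuous by dominated convergence. Its minimum over strategies is $\mathbb E\sum_tv_t\le U$. By Lemma B.3, a single strategy has expected error at most $U$ in all these environments.

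In a general environment, run this strategy on $\tilde x_t$, the nearest point of $\mathcal X$ to $x_t$, and on $\tilde y_t=\sigma\lfloor y_t/\sigma+\upsilon_t\rfloor$. Here the $\upsilon_t$ are fresh and uniform on $[0,1]$. For the analysis, define
$$y_t'=\sigma\Big\lfloor\frac{\phi(\langle\tilde x_t,\mu^*\rangle)+\epsilon_t}\sigma+\upsilon_t\Big\rfloor.$$
Given $\epsilon_t$ and the past, the rounding error is centered and lies in an interval of length $\sigma$. So the law of $(\mu^*,\tilde x_{1:T},y'_{1:T})$ is a Bayesian environment with parameter $2\sigma$. For Condition 3.1 this uses Hoeffding's lemma.

The sequences $\tilde y$ and $y'$ coincide except with probability $T\eta/\sigma$, and each round's error is at most $4$. Hence $\mathcal E(T)\le U+4T\eta+4T^2\eta/\sigma$. Take $\eta$ small enough. ∎

### A.2 Proof of Lemma 4.6

Reveal the data in the order $x_1,y_1,x_2,y_2,\dots$

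**(a)** The posterior mean of $\mu$ is a martingale in the unit ball, so its squared increments have expected sum at most $1$. Since $\|x_t\|\le1$, the quantity $\Delta_t$ is at most the conditional expected squared increment caused by $y_t$.

**(b)** By the chain rule, the sum is at most the entropy of $\bar\mu$, which is at most $d\log(3\sqrt T)$.

**(c)** Let $\Sigma$ be the current posterior covariance. The potential $\log\det(\mathbf I+\Sigma/\lambda)$ is nonnegative, and its initial value is at most the claimed bound.

When one variable is revealed, let $S$ be the new conditional second moment of $\mu$ about the old mean. Then $S$ dominates the new covariance and has conditional mean $\Sigma$. Put
$$Q=(\lambda\mathbf I+\Sigma)^{-1/2}(\lambda\mathbf I+S)(\lambda\mathbf I+\Sigma)^{-1/2},\qquad\chi(a)=a-1-\log a.$$
Since $\mathbb EQ=\mathbf I$, the potential drops in expectation by at least $-\mathbb E\log\det Q=\mathbb E\operatorname{tr}\chi(Q)\ge0$.

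Suppose the revealed variable is $y_t$ and $x_t\ne0$. (If $x_t=0$, then $D_t=0$.) Let $u$ be the unit vector along $(\lambda\mathbf I+\Sigma)^{1/2}x_t$. We have $\chi\ge0$ and $\chi(a)\ge a/2-1$, so for any event $\mathcal A$ determined by $Y$,
$$\operatorname{tr}\chi(Q)\ge\mathbf 1_{\mathcal A}\big(\tfrac12u^\top Qu-1\big),\qquad u^\top Qu\ge\frac{\mathbb E_t[(Z-\mathbb E_tZ)^2\mid Y]}{\lambda+s^2}.$$
The expected drop is therefore at least $D_t(\lambda)$.

**(d)** Let $\zeta_0$ be a vector-valued function of $\mu$, and let $\zeta_t$ be a real function of $(\mu,\mathcal H_t)$. Suppose that, on a set $\mathcal T$ of rounds whose membership is determined by $\mathcal H_t$,
$$Z_t=b_t+\langle c_t,\zeta_{\le t}\rangle,\qquad\|c_t\|\le1,\tag{6}$$
with $b_t,c_t$ determined by $\mathcal H_t$. We claim that
$$\mathbb E\sum_{t\in\mathcal T}J_t(\rho)\le\frac{\mathbb E\|\zeta\|^2}{2\rho^2}.\tag{7}$$

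Let $W$ be $\zeta$ plus independent $\mathcal N(0,\rho^2\mathbf I)$ noise. Adding further Gaussian noise to $b_t+\langle c_t,W_{\le t}\rangle$ simulates $Z_t+\rho N$. By data processing, the left side of (7) is at most $\sum_tI(W_{\le t};y_t\mid\mathcal H_t)$. Define
$$\Psi(t,\mathcal G)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W_{\le t}\mid\mathcal G)\,\big\|\,\mathcal N(0,\rho^2\mathbf I)\big).$$
This is nonnegative and nondecreasing in both $t$ and $\mathcal G$. Adding $y_t$ to $\mathcal G=\mathcal H_t$ raises it by exactly $I(W_{\le t};y_t\mid\mathcal H_t)$. When $t=T$ and $\mathcal G$ consists of $\mu$ and all the data, it equals the right side of (7). This proves the claim.

Taking $\zeta_0=\mu$ and $\zeta_t=0$ for $t\ge1$ gives the first bound.

For the second, let $\mathcal T=\{t:s_t^2\le\lambda\}$ and start with $V=\lambda\mathbf I$. At $t\in\mathcal T$, if $\|x_t\|_{V^{-1}}>1$, *select* $t$ and add $x_tx_t^\top$ to $V$. In either case we then have $\|x_t\|_{V^{-1}}\le1$. Each selection at least doubles $\det V$, so there are at most $d\log_2(1+T/\lambda)\le Cd\log T$ selections.

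Put $\zeta_0=\sqrt\lambda\,\mu$ and $\zeta_t=(Z_t-\mathbb E_tZ_t)\mathbf 1\{t\text{ is selected}\}$. Then $\mathbb E\|\zeta\|^2\le C\lambda d\log T$. For $t\in\mathcal T$,
$$Z_t=\langle V^{-1}x_t,V\mu\rangle=\langle\sqrt\lambda\,V^{-1}x_t,\zeta_0\rangle+\sum_{\tau\le t\text{ selected}}(x_\tau^\top V^{-1}x_t)\,(\zeta_\tau+\mathbb E_\tau Z_\tau).$$
The coefficients of $\zeta$ have squared norm $\|x_t\|^2_{V^{-1}}\le1$. So (6) holds, and (7) gives the bound. ∎

### A.3 Proofs of Lemmas 4.7 and 4.8

All probabilities are conditional on $\mathcal H_t$. Put $\eta=T^{-1/2}$, so that $\eta<\sqrt v/4$. For Lemma 4.7, set $k_0=10$. We first treat two cases common to both lemmas.

**Large variance.** If $v\ge\sigma^2$, then (2) and Cauchy–Schwarz give
$$\Delta_t\ge\frac{\mathrm{Cov}(Z,Y)^2}{\mathbb EY^2}\ge\frac{v^2}{v+\sigma^2}\ge\frac v2.$$
From now on assume $v<\sigma^2$. Then $\mathbb EY^2\le2\sigma^2$ and $\eta<\sigma$.

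**Variance carried by small values.** Suppose $\mathbb E[f^2\mathbf 1\{|f|<M_{k_0}\}]\ge v/2$. Let $g$ be $\phi(\langle x_t,\bar\mu\rangle)-\mathbb E\phi(Z)$, clipped to $[-M_{k_0},M_{k_0}]$. It is within $\eta$ of the clipped value of $f$, so
$$\mathbb E[gY]=\mathbb E[gf]\ge v/2-\eta\sqrt v\ge v/4,\qquad\mathbb Eg^2\le2v.$$
Under the joint law of $(\bar\mu,Y)$, the second moment of $gY$ is at most $(M_{k_0}^2+2\sigma^2)v$. Under the product of the marginals, $gY$ has mean zero and second moment at most $4\sigma^2v$. Lemma B.4(a) gives $v\le CM_{k_0}^2I_t$. This suffices, since $M_{k_0}^2\le C\sigma^2$ in Lemma 4.7 and $M_{k_0}^2\le CF\sigma^2$ in Lemma 4.8.

**The remaining case.** Replacing $(x_t,\phi(z),y_t)$ by $(-x_t,-\phi(-z),-y_t)$ changes none of the four measures of progress. We may therefore assume
$$\mathbb E[f^2\mathbf 1\{f\ge M_{k_0}\}]\ge v/4.\tag{8}$$
Let $p_k=\mathbb P(f\ge M_k)$ and $w_k=p_kM_k^2$. Then
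$$\sum_{k\in\mathbb Z}w_k\le\tfrac{16}{15}v,\qquad\mathbb E[f^2\mathbf 1\{M_k\le f<M_{k+1}\}]\le16w_k.\tag{9}$$
Call $k\ge k_0$ *regular* if $p_k>0$ and $p_{k-1}\le2^{14}p_k$. Any other $k\ge k_0$ has $w_k\le2^{-10}w_{k-1}$. So the scales that are not regular have total weight at most $v/512$.

Define the alarm $\mathcal A_k=\{Y\ge M_k/2\}$. For $k\ge10$, Chebyshev's inequality gives
$$\mathbb P(\mathcal A_k)\le8\cdot16^{-k},\qquad\mathbb P(\mathcal A_k\mid\mu)\ge\tfrac12\ \text{ whenever }f\ge\tfrac34M_k.\tag{10}$$

*Proof of Lemma 4.7.* By (8) and (9), the regular scales have total weight at least $v/128$. Let $\theta_k=\exp(-16^k/32)$. Condition 3.1 gives $\mathbb P(\mathcal A_k\mid\mu)\le\theta_k$ whenever $f<M_{k-1}$. Hence, for regular $k$,
$$p_k/2\le\mathbb P(\mathcal A_k)\le2^{14}p_k+\theta_k.$$
Call a regular scale *dense* if $p_k\ge2\theta_k$, and *sparse* otherwise.

Let $k$ be dense, so that $\theta_k\le\mathbb P(\mathcal A_k)\le2^{15}p_k$. View $f$ as a continuous nondecreasing function of the index. Let $z_0$ and $z_1$ be the first points of $[-1,1]$ where it equals $M_{k-1}$ and $M_k$. They exist because $\mathbb Ef=0$ and $p_k>0$, and they satisfy $z_1-z_0\ge\frac34M_k$. Write
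$$\mathrm{Cov}(Z,\mathbf 1_{\mathcal A_k})=\mathbb E\big[(Z-z_0)\big(\mathbb P(\mathcal A_k\mid\mu)-\mathbb P(\mathcal A_k)\big)\big].$$
We bound the integrand on three regions.

- On $\{Z<z_0\}$, both factors are nonpositive.
- On $\{z_0\le Z<z_1\}$, which has probability at most $2^{14}p_k$, the product is at least $-(z_1-z_0)\mathbb P(\mathcal A_k)$.
- On $\{Z\ge z_1\}$, which has probability $p_k$, the product is at least $(z_1-z_0)(\frac12-\mathbb P(\mathcal A_k))$.

Since $\mathbb P(\mathcal A_k)\le2^{-37}$, the covariance is at least $cM_kp_k$.

Let $\psi=\sum_{\rm dense}M_k\mathbf 1_{\mathcal A_k}$. The $M_k$ grow geometrically, so $\mathbb E\psi^2\le2\sum_{\rm dense}M_k^2\mathbb P(\mathcal A_k)\le C\sum_{\rm dense}w_k$. Also $\mathrm{Cov}(Z,\psi)\ge c\sum_{\rm dense}w_k$. From $\mathrm{Cov}(Z,\psi)^2\le\Delta_t\,\mathbb E\psi^2$ we obtain
$$\sum_{\rm dense}w_k\le C\Delta_t.$$

A sparse scale has $\mathbb P(\mathcal A_k)\le2^{16}\theta_k$. For a value $u$ of $\bar\mu$, let $k$ be the largest sparse scale with $\mathbb P(f\ge M_k\mid\bar\mu=u)>0$, if there is one. Throughout this cell, $f\ge M_k-2\eta\ge\frac34M_k$. By (10) and Lemma B.4(b),
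$$\mathrm{KL}\big(\mathrm{Law}(Y\mid\bar\mu=u)\,\big\|\,\mathrm{Law}(Y)\big)\ge\tfrac12\log\frac1{2^{17}e\,\theta_k}\ge c\,\frac{M_k^2}{\sigma^2}.$$
On the other hand, $\sum_{i\text{ sparse}}M_i^2\,\mathbb P(f\ge M_i\mid\bar\mu=u)\le2M_k^2$. Averaging over $u$ gives $\sum_{\rm sparse}w_k\le C\sigma^2I_t$. Adding the dense and sparse bounds proves the lemma. ∎

*Proof of Lemma 4.8.* Split (8) at $M_{k_1}$.

**Case 1: $\mathbb E[f^2\mathbf 1\{f\ge M_{k_1}\}]\ge v/8$.** By (2), $s\le r\sigma\le M_{k_1}/2$. Since $|\mathbb E\phi(Z)-\phi(\mathbb EZ)|\le s$, on the event $\{f\ge M_{k_1}\}$ we have $|Z-\mathbb EZ|\ge f-s\ge f/2$. By (10),
$$\mathbb E\big[(Z-\mathbb EZ)^2\mathbf 1_{\mathcal A_{k_1}}\big]\ge v/64,\qquad\mathbb P(\mathcal A_{k_1})\le2^{-37}r^{-4}.$$
Take $\lambda=r^2\sigma^2$ if $s>\sigma$, and $\lambda=1/T$ otherwise. In both cases (2) gives $\lambda+s^2\le2r^4v$, and hence
$$D_t(\lambda)\ge\frac v{128(\lambda+s^2)}-2^{-37}r^{-4}\ge\frac v{256(\lambda+s^2)}.$$
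Finally, $\lambda+s^2\le2r^2\sigma^2$ for the first choice of $\lambda$, and $\lambda+s^2\le2\sigma^2$ for the second.

**Case 2: $\mathbb E[f^2\mathbf 1\{M_{k_0}\le f<M_{k_1}\}]\ge v/8$.** By (9), the scales $k_0\le k<k_1$ have total weight at least $v/128$. Discard those that are not regular and those with $w_k<v/(256(k_1-k_0))$. The remaining scales have total weight at least $v/512$.

Fix a remaining scale $k$, and write $j=j_t$ and $\rho=\rho_{k,j}$. Then
$$1/p_k=M_k^2/w_k\le256(k_1-k_0)\,16^{k_1}2^jr^3.$$
Since $F\le r$, this gives $\log(1/p_k)\le C_1(j+\log r)/32$ once $C_1$ is large enough. It follows that $\mathbb P(\rho N\ge M_k/4)\le p_k$.

Let $\mathcal B=\{\phi(Z+\rho N)-\mathbb E\phi(Z)\ge M_k/2\}$. This event requires $f\ge M_{k-1}$ or $\rho N\ge M_k/4$, so $\mathbb P(\mathcal B)\le2^{15}p_k$. It occurs whenever $f\ge M_k$ and $N\ge0$. By (10),
$$\mathbb P(\mathcal A_k\cap\mathcal B)\ge p_k/4,\qquad\mathbb P(\mathcal A_k)\,\mathbb P(\mathcal B)\le2^{18-4k}p_k.$$
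Apply Lemma B.4(b) to the joint law of $(Z+\rho N,Y)$ and the product of its marginals. For $k\ge10$,
$$J_t(\rho)\ge\frac{p_k}4\log\frac{2^{4k-20}}e\ge\frac{kp_k}4.$$
Thus $w_k\le4M_k^2J_t(\rho_{k,j})/k$. Summing over the remaining scales proves the lemma. ∎

### A.4 The Pair $(2r,4)$

Let $V_t=2\mathbf I+r^{-1}\sum_{\tau\le t}x_\tau x_\tau^\top$ and $\hat\mu_1=0$. Predict $\hat y_t=\phi(\langle x_t,\hat\mu_t\rangle)$ and update
$$\hat\mu_{t+1}=\hat\mu_t+V_t^{-1}x_t(y_t-\hat y_t).$$
Put $e_t=\langle x_t,\hat\mu_t-\mu^*\rangle$, $\delta_t=\hat y_t-\phi(\langle x_t,\mu^*\rangle)$ and $\ell_t=\|x_t\|^2_{V_t^{-1}}\le1/2$. The slope bounds give $e_t\delta_t\ge\max\{e_t^2/r,\delta_t^2\}$. So the conditional expected increment of $\|\hat\mu_t-\mu^*\|^2_{V_{t-1}}$ is at most
$$e_t^2/r-2e_t\delta_t+\ell_t(\delta_t^2+\sigma^2)\le-\delta_t^2/2+\sigma^2\ell_t.$$
This potential starts at no more than $2$, and $\sum_t\ell_t\le r\log(\det V_T/\det V_0)\le rd\log T$. Hence $\mathcal E(T)\le2r\sigma^2d\log T+4$. ∎

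## Appendix B: Auxiliary Lemmas

**Lemma B.1.** If $n\ge2$ and $m\ge16\log n$, then $\mathbb R^m$ contains $n$ unit vectors with pairwise inner products at most $1/2$.

*Proof.* Take independent uniform vectors in $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, some pair fails with probability at most $\binom n2e^{-m/8}<1$. ∎

**Lemma B.2 (Hajnal and Szemerédi, 1970).** A finite graph with maximum degree less than $k$ can be partitioned into $k$ independent sets whose sizes differ by at most one.

**Lemma B.3 (Fan, 1953).** Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $f:X\times Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_Yf=\sup_Y\min_Xf$.

**Lemma B.4.** For probability measures $P,Q$, a square-integrable variable $X$ and an event $\mathcal A$:

- (a) $(\mathbb E_PX-\mathbb E_QX)^2\le2(\mathbb E_PX^2+\mathbb E_QX^2)\,\mathrm{KL}(P\|Q)$.
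- (b) $\mathrm{KL}(P\|Q)\ge P(\mathcal A)\log\dfrac{P(\mathcal A)}{e\,Q(\mathcal A)}$.

*Proof.* For (a), write the difference of densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, apply Cauchy–Schwarz, and use $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. For (b), apply data processing to $\mathbf 1_{\mathcal A}$ and use $(1-a)\log(1-a)\ge-a$. ∎

## References

- Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- Dong, K., Yang, J. and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
- Doron-Arad, I., Mehalel, I. and Mossel, E. (2026). Online realizable regression and applications for ReLU networks. *COLT*. arXiv:2602.19172.
- Fan, J., Gu, Y. and Zhou, W.-X. (2022). How do noise tails impact on deep ReLU networks? arXiv:2203.10418.
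- Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.
- Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Hajnal, A. and Szemerédi, E. (1970). Proof of a conjecture of P. Erdős. *Combinatorial Theory and Its Applications II*, 601–623.
- Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Annals of Statistics* 47.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Helmbold, D. P., Kivinen, J. and Warmuth, M. K. (1999). Relative loss bounds for single neurons. *IEEE Transactions on Neural Networks* 10.
- Jia, Z., Qian, J., Rakhlin, A. and Wei, C.-Y. (2024). How does variance shape the regret in contextual bandits? *NeurIPS*. arXiv:2410.12713.
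- Jun, K.-S., Bhargava, A., Nowak, R. and Willett, R. (2017). Scalable generalized linear bandits: Online computation and hashing. *NeurIPS*.
- Kakade, S. M., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.
- Kim, S., Lee, J. and Yun, S.-Y. (2026). A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971.
- Li, G., Kamath, P., Foster, D. J. and Srebro, N. (2022). Understanding the eluder dimension. *NeurIPS*. arXiv:2104.06970.
- Ouhamma, R., Maillard, O.-A. and Perchet, V. (2021). Stochastic online linear regression: The forward algorithm to replace ridge. *NeurIPS*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.
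- Zhao, H., Zhou, D., He, J. and Gu, Q. (2022). Optimal online generalized linear regression with stochastic noise and its application to heteroscedastic bandits. arXiv:2202.13603 (revised version).
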